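# Planning in Missingness-MDPs: The Missing Rate Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *missingness-MDP* (miss-MDP), each feature of the state is either reported exactly or missing. Earlier work learns the missingness function and hands the resulting model to a general POMDP solver. We ask whether that model is any easier to solve than a general POMDP. Suppose there are $N$ states, no feature is ever missing with probability above $\eta<1$, and no transition has more than $h$ bits of entropy. We show that the complexity of planning is governed by

$$D=\min\bigl\{N^{\eta},\;2^{h\eta/(1-\eta)}\bigr\}.$$

For fixed $\eta$, a near-optimal policy with $\tilde O(D)$ bits of memory can be computed in time $2^{\tilde O(D)}$. Planning is therefore always subexponential, and it is quasi-polynomial for sparse transitions. This holds for every type of missingness, including self-censoring and dependent indicators. Both bounds are tight up to the logarithmic factors in $\tilde O$, already when features are missing completely at random. The memory lower bound is unconditional, and the time lower bound assumes the exponential time hypothesis.

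## 1 Introduction

Sequential decisions are often made from records with gaps. A doctor may see a patient's temperature today and only the heart rate tomorrow. Wendland et al. [2026] model such problems as *miss-MDPs*: partially observable Markov decision processes (POMDPs) whose observations are states with some features deleted. They show that the missingness function can be learned under suitable assumptions on its type.

Their method ends with a call to a general POMDP solver, for which they guarantee only finite running time. Our problem is the cost of this last step. The generic bound, obtained by placing a grid on the beliefs, is exponential in the number of states. One would hope for much less when every feature is visible, say, nine times out of ten. However, the dynamics may spread information over many features, so that a few gaps suffice to hide it forever.

We determine how much the dynamics can hide. A miss-MDP is, in the worst case, about as hard as a POMDP with $D$ hidden states. If each transition has at most $B$ outcomes, then $D\le B^{\eta/(1-\eta)}$, the branching factor raised to the *odds* that a feature is missing. This bound does not involve the number of features.

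The upper bound comes from a guessing game. An agent that names one state per step, without feedback, can be almost sure to be right at least once in $\tilde O(D)$ steps. It need not find out which guess was right, because a distribution over its guesses describes its belief.

Our contributions are:

1. We show that every missingness function contracts the entropy of beliefs by the factor $\eta$ (Section 3).
2. We turn this contraction into a guessing strategy and a small cover of the likely beliefs (Sections 4.1 and 4.2).
3. We compute $\varepsilon$-optimal policies with $\tilde O(D)$ bits of memory in time $2^{\tilde O(D)}$ (Section 4.3).
4. We prove matching lower bounds on time and memory (Section 5).

The type of missingness is decisive for learning. Our results show that it does not affect the worst-case exponent of planning.

### Related work

Exact finite-horizon POMDP planning is PSPACE-hard [Papadimitriou and Tsitsiklis, 1987]. The closest positive result is due to Golowich et al. [2023]. They assume that observations preserve a fraction $\kappa$ of the $\ell_1$ distance between any two beliefs, deduce that beliefs forget their past, and plan in time $2^{\tilde O(\kappa^{-4})}$. A miss-MDP can have $\kappa=0$ (Example 1). Even for $n$ independently missing bits, the uniform beliefs on even and odd strings give $\kappa\le(1-\eta)^n$. Their exponent then exceeds $N^{5\eta}$, however sparse the transitions are. Conversely, their bound is better when $\kappa$ is constant and $D$ is large.

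Other tractable classes rest on decodability of the state [Efroni et al., 2022], and Dobson et al. [2026] give quasi-polynomial planning for decodable POMDPs. In our setting, part of the state may remain unknown forever.

We use several established ideas. Planning over a cover of the beliefs follows Hsu et al. [2007]. For state-independent missingness, our Lemma 1 is Shearer's inequality [Chung et al., 1986], and we adapt its chain-rule proof. Our lower bounds combine the hidden-clause construction of Papadimitriou and Tsitsiklis with coset coding and ramp secret sharing [Ozarow and Wyner, 1984; Blakley and Meadows, 1984], refreshed at each step as in Herzberg et al. [1995]. To our knowledge, the guessing theorem and the resulting exponent are new.

## 2 Preliminaries

Logarithms are binary, $H$ is Shannon entropy, and $\Delta(X)$ is the set of distributions on $X$. The point mass at $s$ is $\mathbf 1_s$. For a nonnegative vector $u$ with total mass $|u|$, let

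$$\operatorname{Ent}(u)=|u|\,H(u/|u|),\qquad \operatorname{Ent}(0)=0.$$

This function is homogeneous of degree one. It is also *monotone*, since its partial derivatives are $\log(|u|/u(s))\ge0$.

**Definition 1 (Miss-MDP; Wendland et al., 2026).** A miss-MDP $(S,A,T,b_0,\varrho,Z,M,\gamma)$ has finite states $S=\prod_{i=1}^nS_i$, finite actions $A$, transitions $T\colon S\times A\to\Delta(S)$, an initial distribution $b_0$, rewards $\varrho$, and a discount factor $\gamma\in[0,1)$. Its observations are $Z=\prod_i(S_i\cup\{\bot\})$. The *missingness function* $M\colon S\to\Delta(Z)$ satisfies $z_i\in\{s_i,\bot\}$ whenever $M(z\mid s)>0$.

We take $\varrho\colon S\times A\to[0,1]$ and $|S_i|\ge2$. Writing $N=|S|$, we then have $|Z|\le N^2$. The function $M$ is *missing completely at random* (MCAR) if the law of the set of missing features is the same in every state [Rubin, 1976].

The agent receives an observation at every time $t\ge0$ and then acts. A *policy* $\pi$ maps histories to distributions over actions. Its value is $V(\pi)=\mathbb E\sum_t\gamma^t\varrho(s_t,a_t)$, and $V^*=\sup_\pi V(\pi)$. A *controller* is a policy with finitely many nodes. It chooses actions from its node and updates the node from the last action and observation, possibly at random. Its *memory* is the logarithm of the number of nodes.

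Let $K_{a,z}(s,s')=T(s'\mid s,a)M(z\mid s')$. For a word $w\in(A\times Z)^*$, let $K_w$ be the product of the corresponding matrices. The *belief update* is $\tau(b,w)=bK_w/|bK_w|$, with the convention $\tau(b,w)=b_0$ if $bK_w=0$. We write $w_{\le t}$ for the first $t$ pairs of $w$ and $w_{>t}$ for the rest.

## 3 Uncertainty in miss-MDPs

**Definition 2 (Hidden size).** The *missing rate* and the *transition entropy* of a miss-MDP are

$$\eta=\max_{s,i}\ \mathbb P\bigl(z_i=\bot\mid z\sim M(s)\bigr),\qquad h=\max_{s,a}H\bigl(T(\cdot\mid s,a)\bigr).$$

If $\eta<1$, its *hidden size* is $D=\min\{N^\eta,\,2^{h\eta/(1-\eta)}\}$. We write $d=\log D$.

The condition $\eta<1$ is the positivity assumption of Wendland et al. We need neither their independence assumption nor their exclusion of self-censoring.

**Example 1.** Let $S=\{0,1\}^2$. Each transition draws a uniform state with the same parity as the current one. Exactly one feature is missing, chosen by a fair coin. Then $\eta=\frac12$, $h=1$ and $D=2$. The observations are independent of the parity. Hence no history reveals the state, and a belief never forgets its prior on the parity.

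> **Problem statement.** Given a miss-MDP with $\eta<1$, as explicit rational tables, and a precision $\varepsilon\in(0,1)$, (1) estimate $V^*$ within $\varepsilon$ and (2) compute a controller $\pi$ with $V(\pi)\ge V^*-\varepsilon$.

Throughout, "poly" denotes a polynomial in the input length, and $\tilde O$ hides powers of

$$\ell=\log\frac{N|A|}{\varepsilon(1-\gamma)}.$$

**Entropy contraction.** The next two lemmas, proved in Appendix A, are the only places where our upper bound uses the structure of missingness.

**Lemma 1.** If $\boldsymbol s$ is a random state and $\boldsymbol z\sim M(\boldsymbol s)$, then $H(\boldsymbol s\mid\boldsymbol z)\le\eta H(\boldsymbol s)$.

A transition adds at most $h$ bits, and an observation leaves at most a fraction $\eta$ of the total. The two effects balance at $h\eta/(1-\eta)$ bits.

**Lemma 2.** There is $\theta\in\{0,\eta\}$ such that, for every $u\in\mathbb R_{\ge0}^S$ and $a\in A$,

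$$\sum_z\operatorname{Ent}(uK_{a,z})-d|u|\ \le\ \theta\bigl(\operatorname{Ent}(u)-d|u|\bigr).$$

## 4 Solving miss-MDPs

Low entropy does not make beliefs sparse enough for planning. For a belief of entropy $d$, Markov's inequality only places all but $\delta$ of the mass on $2^{d/\delta}$ states. Since errors accumulate over time, we need $\delta$ of order $\varepsilon(1-\gamma)^2$, and this bound quickly becomes vacuous.

**Outline.** We avoid this loss by using states from *different times*. Section 4.1 selects them, Section 4.2 builds a cover from them, and Section 4.3 plans over the cover. The proofs are in Appendix B. Fix $\delta\in(0,1)$ and an integer

$$L\ \ge\ \frac{4D}{1-\eta}\,\ln\frac{1+\log N}{\delta}.\tag{1}$$

### 4.1 Guessing the state

At each step, the agent names the state that is most likely given the history *and given that all its earlier guesses were wrong*.

**Theorem 1 (Guessing).** Start from any belief $b$ and follow any policy for $L$ steps, producing states $s_1,\dots,s_L$ and a word $w$. There are guesses $g(w_{\le t})\in S$ such that

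$$\mathbb P\bigl(s_t\ne g(w_{\le t})\text{ for all }t=1,\dots,L\bigr)\le\delta.$$

Conditioning on a wrong guess can increase the entropy of a belief. The proof charges this increase to the probability that the guess was right.

### 4.2 Covering the beliefs

If the first correct guess occurs at time $t$, everything before $t$ is irrelevant to the final state. This suggests the following finite set. Let $\Lambda=\lceil L/\delta\rceil$, and let $\mathcal C$ consist of all beliefs

$$\sum_{t=1}^L\lambda_t\,\tau(\mathbf 1_{g_t},w_{>t}),\tag{2}$$

where $w\in(A\times Z)^L$, $g_1,\dots,g_L\in S$, and $\lambda$ is a distribution whose entries are multiples of $1/\Lambda$.

**Lemma 3 (Cover).** We have $|\mathcal C|\le(3eN|A||Z|/\delta)^L$. For every initial belief $b$ and every policy, the random word $w$ of length $L$ satisfies

$$\mathbb E\min_{b'\in\mathcal C}\|\tau(b,w)-b'\|_1\le3\delta.$$

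The weights $\lambda$ can carry information from the distant past, such as the prior on the parity in Example 1. This is why no forgetting is required.

### 4.3 Computing a policy with the cover

Let $\Pi(b)$ be a point of $\mathcal C$ nearest to $b$ in $\ell_1$. We construct a finite MDP $\mathcal G$.

- A node is a pair $(b,w)$ with $|w|<L$, where $b$ lies in $\mathcal C$ or is the posterior of $b_0$ after an initial observation. The *belief of the node* is $\beta=\tau(b,w)$.
- Action $a$ earns $\sum_s\beta(s)\varrho(s,a)$ and yields $z$ with probability $|\beta K_{a,z}|$.
- The next node is $(b,waz)$ if $|w|<L-1$, and $(\Pi(\tau(b,waz)),\varnothing)$ otherwise.

The initial node consists of the posterior after $z_0$ and the empty word. We compute an optimal stationary policy of $\mathcal G$ by linear programming. Running it with the real observations in place of the simulated ones gives a controller.

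**Theorem 2 (Computing $\varepsilon$-optimal policies).** For every miss-MDP with $\eta<1$, both parts of the problem can be solved deterministically in time

$$2^{O(D\ell^2/(1-\eta))}\cdot\mathrm{poly}.$$

The controller has $O(D\ell^2/(1-\eta))$ bits of memory.

## 5 Lower bounds

We ask four questions about Theorem 2.

- **Q1.** Can the dependence on $D$ be improved?
- **Q2.** Does planning become easy when features go missing independently?
- **Q3.** Is the factor $\ell^2$ needed?
- **Q4.** Can a good policy use much less memory?

For the first three we assume the exponential time hypothesis (ETH). By Impagliazzo et al. [2001], it implies that for some $c_0>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided deterministically in time $O(2^{c_0m})$. The proofs are in Appendix C.

**Theorem 3 (Time).** Assume ETH and fix a rational $\eta\in(0,1)$. There is $c>0$ such that no deterministic algorithm estimates $V^*$ within $\varepsilon$, on MCAR miss-MDPs with missing rate $\eta$, in any of the following times:

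1. $2^{cD}\cdot\mathrm{poly}$, even if $N^\eta=2^{h\eta/(1-\eta)}$ and $\ell=O(\log D)$;
2. $2^{cN^{\eta/6}}\cdot\mathrm{poly}$, even if all features are bits that go missing independently with probability $\eta$;
3. $2^{c\ell^2}\cdot\mathrm{poly}$, even if transitions are deterministic, so that $D=1$.

By part 1, both exponents in the definition of $D$ are optimal. By part 2, independent gaps at a rate of one percent already rule out quasi-polynomial planning. Part 3 follows the idea of the lower bound of Golowich et al. [2023].

Theorems 2 and 3 also locate the boundary of quasi-polynomial time, meaning $2^{\ell^{O(1)}}\cdot\mathrm{poly}$.

**Corollary 1.** Fix a rational $\eta\in(0,1)$, and consider the miss-MDPs with missing rate at most $\eta$ and $h\le f(N)$. Planning takes quasi-polynomial time if $f(N)=O(\log\log N)$. Under ETH, it does not if $f(N)/\log\log N\to\infty$.

The answer to Q4 needs no complexity assumption.

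**Theorem 4 (Memory).** For every rational $\eta\in(0,1)$, there are $c>0$ and MCAR miss-MDPs with missing rate $\eta$, arbitrarily large $D$, and $\ell=O(\log D)$ at $\varepsilon=\frac18$, in which every $\frac18$-optimal controller has at least $cD$ bits of memory.

## 6 Conclusion

Miss-MDPs are easier to solve than general POMDPs, and the hidden size $D$ measures by how much. The upper bound allows arbitrary missingness, while MCAR already attains the lower bound. Theorem 2 can also serve as the planning step after the missingness function has been learned.

Our results concern worst-case complexity, and enumerating the cover is not meant as a practical solver. Two questions remain open. For independently missing bits, the optimal power of $N$ in the exponent lies between $\eta/6$ and $\eta$. Also, we have shown that $D$ and $\ell^2$ are each necessary, but not that their product is.

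## References

- G. R. Blakley and C. Meadows. Security of ramp schemes. *CRYPTO*, 1984.
- F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- Y. Efroni, C. Jin, A. Krishnamurthy, and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.
- N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.
- A. Herzberg, S. Jarecki, H. Krawczyk, and M. Yung. Proactive secret sharing or: How to cope with perpetual leakage. *CRYPTO*, 1995.
- D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
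- I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.
- C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- D. Rubin. Inference and missing data. *Biometrika*, 1976.
- J. Wendland, M. Zubia, R. Andriushchenko, M. Galesloot, M. Češka, H. von Kleist, T. Simão, M. Weininger, and N. Jansen. Missingness-MDPs: Bridging the theory of missing data and POMDPs. arXiv:2605.12262, 2026.

## A Proofs for Section 3: entropy contraction

*Proof of Lemma 1.* By the chain rule, and since conditioning reduces entropy,

$$H(\boldsymbol s\mid\boldsymbol z)\le\sum_iH(\boldsymbol s_i\mid\boldsymbol z_i,\boldsymbol s_{<i}).$$

Fix $i$ and condition on a value of $\boldsymbol s_{<i}$. Let $\mu$ be the conditional law of $\boldsymbol s_i$, and let $u(x)$ be the conditional probability that $\boldsymbol s_i=x$ and $\boldsymbol z_i=\bot$. In every state, feature $i$ is missing with probability at most $\eta$, so $u\le\eta\mu$ entrywise.

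If $\boldsymbol z_i\ne\bot$, then $\boldsymbol s_i$ is determined. The conditional entropy of $\boldsymbol s_i$ given $\boldsymbol z_i$ therefore equals $\operatorname{Ent}(u)$. By monotonicity, $\operatorname{Ent}(u)\le\operatorname{Ent}(\eta\mu)=\eta H(\mu)$. Averaging and summing gives

$$H(\boldsymbol s\mid\boldsymbol z)\le\eta\sum_iH(\boldsymbol s_i\mid\boldsymbol s_{<i})=\eta H(\boldsymbol s).\qquad\square$$

*Proof of Lemma 2.* By homogeneity, assume $|u|=1$. Draw $\boldsymbol s\sim u$, $\boldsymbol s'\sim T(\cdot\mid\boldsymbol s,a)$ and $\boldsymbol z\sim M(\boldsymbol s')$. By Lemma 1,

$$\sum_z\operatorname{Ent}(uK_{a,z})=H(\boldsymbol s'\mid\boldsymbol z)\le\eta H(\boldsymbol s')\le\eta\min\{\log N,\ H(u)+h\}.$$

If $d=\eta\log N$, the first bound gives the claim with $\theta=0$. Otherwise $\eta h=(1-\eta)d$, and the second gives it with $\theta=\eta$. $\square$

## B Proofs for Section 4: planning

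### B.1 Guessing the state

*Proof of Theorem 1.* **The guesses.** Let $\pi$ be the policy and set $u_\varnothing=b$. Given $u_w$, define

$$\bar u_{waz}=\pi(a\mid w)\,u_wK_{a,z}.$$

Let $g(waz)$ be a state maximizing $\bar u_{waz}$, and obtain $u_{waz}$ by setting that entry to zero. By induction, for $|w|=t$, the number $u_w(s)$ is the probability that the word is $w$, that $s_t=s$, and that all guesses so far were wrong. Put

$$f_t=\sum_{|w|=t}|u_w|,\qquad r_t=f_t-f_{t+1},\qquad x_t=\max\Bigl\{0,\ \sum_{|w|=t}\operatorname{Ent}(u_w)-df_t\Bigr\}.$$

We must show that $f_L\le\delta$. The vectors $\bar u_w$ with $|w|=t+1$ have total mass $f_t$, and their largest entries sum to $r_t$. Summing Lemma 2 over words and actions gives

$$\sum_{|w|=t+1}\operatorname{Ent}(\bar u_w)-df_t\le\eta x_t.\tag{3}$$

**Guesses succeed unless the excess entropy $x_t$ is large.** Every distribution $\mu$ has $\max_s\mu(s)\ge2^{-H(\mu)}$. Since $2^y\ge1+y\ln2$ for all real $y$, homogeneity gives, for every $u\ge0$,

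$$D\max_su(s)\ge|u|-(\ln2)\bigl(\operatorname{Ent}(u)-d|u|\bigr).$$

Summing over the $\bar u_w$ and using (3), we obtain

$$f_t\le Dr_t+x_t.\tag{4}$$

**Excess entropy arises only from successful guesses.** By monotonicity, $\operatorname{Ent}(u_w)\le\operatorname{Ent}(\bar u_w)$. Together with (3) and $f_{t+1}=f_t-r_t$, this gives

$$x_{t+1}\le\eta x_t+dr_t.\tag{5}$$

**Combining the inequalities.** Let $\Phi_t=(2d+1)f_t+x_t$. By (5),

$$\Phi_t-\Phi_{t+1}\ge(d+1)r_t+(1-\eta)x_t.$$

By (4) and $d+1\le2D$,

$$\Phi_t\le(2d+1)Dr_t+(2d+2)x_t\le\frac{4D}{1-\eta}\,(\Phi_t-\Phi_{t+1}).$$

Thus $\Phi_{t+1}\le(1-\frac{1-\eta}{4D})\Phi_t$. Since $f_0=1$ and $x_0\le\log N$, we have $\Phi_0\le(2d+1)(1+\log N)$. By (1),

$$f_L\le\frac{\Phi_L}{2d+1}\le(1+\log N)\,e^{-(1-\eta)L/(4D)}\le\delta.\qquad\square$$

### B.2 Covering the beliefs

*Proof of Lemma 3.* **Size.** There are $(N|A||Z|)^L$ choices of $w$ and $g_1,\dots,g_L$. There are at most $\binom{\Lambda+L}{L}\le(3e/\delta)^L$ choices of $\lambda$.

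**Splitting at the first correct guess.** Fix a word $w$ of length $L$ with probability $\mathbb P(w)>0$, and let $g_t=g(w_{\le t})$. The construction in B.1 removes a nonnegative multiple of $\mathbf 1_{g_t}$ at time $t$. The policy contributes only scalar factors determined by $w$. Propagating each removed vector to time $L$ therefore gives

$$\mathbb P(w)\,\tau(b,w)=u_w+\sum_{t=1}^Lc_t\,\mathbf 1_{g_t}K_{w_{>t}},\qquad c_t\ge0.$$

Hence $\tau(b,w)$ is within $2|u_w|/\mathbb P(w)$, in $\ell_1$, of a mixture of the form (2) with unrounded weights. If the sum vanishes, this bound equals 2 and any mixture will do.

**Rounding.** Round each weight up or down to a multiple of $1/\Lambda$, keeping the total equal to one. The mixture moves by at most $L/\Lambda\le\delta$. The expected distance to $\mathcal C$ is thus at most $2f_L+\delta\le3\delta$. $\square$

### B.3 Computing $\varepsilon$-optimal policies

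*Proof of Theorem 2.* Set $\delta=\varepsilon(1-\gamma)^2/3$, and choose $L$ within a constant factor of the bound (1). For any policy $\pi$, let $\widehat V(\pi)$ be its value when observations and rewards are generated by $\mathcal G$.

**Interpreting $\mathcal G$.** Run the miss-MDP while tracking the node. After the observations at times $L,2L,\dots$, redraw the hidden state from the belief of the new node. By induction, the conditional law of the state given the history is always the belief of the node. This process therefore has value $\widehat V(\pi)$.

**Bounding the difference.** Let $V_j$ be the value of $\pi$ when only the first $j$ redraws are performed. Then $V_0=V(\pi)$ and $V_j\to\widehat V(\pi)$.

Processes $j-1$ and $j$ agree until the redraw at time $jL$. Condition on the history at time $(j-1)L$. The state then has law $b$, where $(b,\varnothing)$ is the current node, so Lemma 3 applies to the word $w$ of the next $L$ steps. Given $w$, the state at time $jL$ has law $\tau(b,w)$ in one process and $\Pi(\tau(b,w))$ in the other.

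From then on, both follow the true dynamics and the same policy. The expected return from any state lies in $[0,1/(1-\gamma)]$, so

$$|V_j-V_{j-1}|\le\gamma^{jL}\frac{3\delta}{2(1-\gamma)}.$$

Summing over $j\ge1$ gives $|V(\pi)-\widehat V(\pi)|\le\varepsilon/2$ for every $\pi$.

**Optimality.** In $\mathcal G$, the reward and the law of the next observation and node depend on the history only through the current node and action. An optimal stationary policy of $\mathcal G$ therefore maximizes $\widehat V$ over all policies. Its value in $\mathcal G$ is within $\varepsilon/2$ of $V^*$, and it is $\varepsilon$-optimal in the miss-MDP.

**Cost.** We have $L=O(D\ell/(1-\eta))$. There are at most $(|\mathcal C|+|Z|)\,L\,(|A||Z|)^L=2^{O(L\ell)}$ nodes. All beliefs are rational, with bit length polynomial in $L$ and the input length. Computing $\Pi$ by exhaustive search and solving the linear program take time $2^{O(L\ell)}\cdot\mathrm{poly}$. $\square$

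## C Proofs for Section 5: lower bounds

Constants in this appendix may depend on $\eta$.

### C.1 Masking a secret

Consider a process whose state is a *secret* $y\in\mathbb F_q^k$, and let $G\in\mathbb F_q^{k\times n}$ have rank $k$. Its *masked version* has states $x\in\mathbb F_q^n$, with one feature per coordinate, and $x$ represents the secret $Gx$. Rewards and the next secret are determined from $Gx$ and the action. Initially and after each transition, $x$ is drawn afresh, uniformly among the representatives of the current secret. Missingness is MCAR.

Call a set $J$ of missing features *safe* if the columns of $G$ indexed by $J$ have rank $k$. For safe $J$, every assignment to the other coordinates has exactly $q^{|J|-k}$ completions with $Gx=y$, whatever $y$ is. The visible coordinates are then uniform and independent of the secret and the past. We use two masks.

**The exact mask.** Write $\eta=k/n$ with $k,n$ fixed, and let $q\ge n$ be a power of two. Let $G$ be a Vandermonde matrix on $n$ distinct points, and let $J$ be a uniform $k$-element set. Any $k$ columns are independent, so $J$ is always safe. If the secret evolves deterministically, then $N=q^n$ and $h=(n-k)\log q$. Hence

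$$N^\eta=2^{h\eta/(1-\eta)}=q^k.\tag{6}$$

**The independent mask.** Let $q=2$, let $k,n$ be arbitrary, and let each feature go missing independently with probability $\eta$. The set $J$ is unsafe exactly if, for some nonzero $\xi\in\mathbb F_2^k$, all coordinates in the support of $\xi G$ are visible. This has probability at most

$$\sum_{\xi\ne0}(1-\eta)^{|\operatorname{supp}(\xi G)|}.$$

Appending a uniform column to $G$ multiplies each term by $1-\eta/2$ in expectation. Choosing the columns greedily therefore yields, in time polynomial in $n$ and $2^k$, a matrix for which $J$ is unsafe with probability at most $2^ke^{-\eta n/2}$. If this is below one, $G$ has rank $k$.

### C.2 Time

*Proof of Theorem 3.* Take a 3-CNF formula with $m$ clauses and $v\le3m$ variables, and let $p=m+v$.

**A process with $O(m)$ secrets.** Initially, one of $p$ *checkers* is chosen uniformly: there is one per clause and one per variable. An action either announces a value for a variable or stops.

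- A clause checker stores whether some announcement has satisfied its clause, and accepts if so.
- A variable checker stores the set of values announced for its variable, and accepts unless both have occurred.

Stopping earns 1 if the checker accepts and leads to a sink. All other rewards are zero. The process is deterministic and has $2m+4v+1\le15m$ secrets. Unused elements of $\mathbb F_q^k$ act as sinks.

**The gap.** Set $1-\gamma=1/(4vp)$. Use a mask that is unsafe with probability $\alpha\le(1-\gamma)/(4p)$ at each step. If the formula is satisfiable, announcing a satisfying assignment and stopping gives

$$V^*\ge\gamma^v\ge1-\frac1{4p}.$$

Suppose it is unsatisfiable. Then every finite sequence of announcements is rejected by some checker. Replace the visible coordinates of each unsafe observation by uniform noise. The actions become independent of the checker, so every policy earns at most $1-1/p$.

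The real and modified processes coincide before the first unsafe step, and at most one unit of reward is ever earned. Their values thus differ by at most $\sum_t\alpha\gamma^t\le1/(4p)$. Hence $V^*\le1-3/(4p)$, and an estimate with $\varepsilon=1/(5p)$ decides satisfiability.

**Part 1.** Use the exact mask with the least admissible $q$ such that $q^k\ge15m$. Then $\alpha=0$, and (6) gives $D=q^k=\Theta(m)$. The instance is constructed in time polynomial in $m$, and $\ell=O(\log m)$. For small $c$, time $2^{cD}\cdot\mathrm{poly}$ contradicts ETH.

**Part 2.** Use the independent mask with

$$k=\lceil\log(15m)\rceil,\qquad n=\Bigl\lceil\tfrac2\eta\ln\bigl(2^k\cdot16vp^2\bigr)\Bigr\rceil.$$

Then $\alpha\le1/(16vp^2)$, as required. Since $2^kvp^2=O(m^4)$, we have $N^\eta=2^{\eta n}=O(m^{8\ln2})=O(m^6)$. The construction again takes polynomial time, and $N^{\eta/6}=O(m)$ gives the claim.

**Part 3.** We use a different process, without a mask. Let $t=\lceil\sqrt v\rceil$, and split the variables into $t$ blocks of size at most $t$. The state is a single feature, missing with probability $\eta$. It holds a clock, a clause drawn uniformly at time 0, and a flag recording whether that clause has been satisfied.

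At time $i<t$, an action in $\{0,1\}^t$ assigns block $i+1$. At time $t$, the reward is the flag, and the process enters a sink. Transitions are deterministic. Let $\gamma=\frac12$.

A satisfiable formula gives $V^*=2^{-t}$. With probability $\eta^t$, independently of the clause, the first $t$ observations are all missing. An unsatisfiable formula therefore gives $V^*\le2^{-t}(1-\eta^t/m)$. Precision $\varepsilon=(\eta/2)^t/(3m)$ separates the cases. The construction takes time $2^{O(\sqrt m)}$ and has $\ell^2=O(m)$, which proves the claim. $\square$

*Proof of Corollary 1.* If $h=O(\log\log N)$, then $D\le(\log N)^{O(1)}$, and Theorem 2 applies.

Conversely, suppose that $f(N)/\log\log N\to\infty$ and that time $2^{O(\ell^C)}\cdot\mathrm{poly}$ suffices, with $C\ge1$. The instances of part 1 have $h=O(\log m)$. Add an always observed feature that never changes, with a domain large enough that $\log N=\Theta(m^{1/(2C)})$. Then $h=O(\log\log N)$, so $h\le f(N)$ for large $m$. Satisfiability would be decided in time $2^{O(\sqrt m)}$, contradicting ETH. $\square$

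### C.3 Memory

*Proof of Theorem 4.* We embed the index problem of one-way communication (see Kremer et al. [1999]).

**The process.** Use the exact mask and let $m=q^k/2$. The secret is a pair $(j,\sigma)\in\{1,\dots,m\}\times\{0,1\}$, with $j$ uniform and $\sigma=0$ at time 0. Add one always observed feature. At each time $t=1,\dots,m$, it shows $t$ and a fresh fair bit $U_t$. If $t=j$, then $\sigma$ is set to $U_t$.

At time $m+1$, the extra feature shows $j$. The agent earns 1 if its action equals $\sigma$, and the process enters a sink. All other rewards are zero. Let $\gamma=1-1/(2m+2)$.

Here $h=(n-k)\log q+1$ and $q^n\le N=O(mq^n)$. Thus $D=\Theta(m)$ and $\ell=O(\log D)$. Remembering all the bits gives $V^*=\gamma^{m+1}\ge\frac12$, so a $\frac18$-optimal controller answers wrongly with probability at most $\frac14$.

**The information in a node.** Let $W$ be the controller's node after the observation at time $m$. The masked features show only independent noise. Hence $(U,W)$ is independent of $j$, and the answer is a function of $W$, $j$ and independent randomness.

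Let $e_i$ be the error probability given $j=i$, and let $H_2$ be the binary entropy. Independence of the $U_i$, Fano's inequality and concavity show that the memory is at least

$$I(U;W)\ge\sum_{i=1}^mI(U_i;W)\ge\sum_{i=1}^m\bigl(1-H_2(e_i)\bigr)\ge m\bigl(1-H_2(\tfrac14)\bigr)>\frac m6.$$

Since $D=\Theta(m)$ and $q$ can be arbitrarily large, the theorem follows. $\square$
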